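# How a Common Token Lets Transformers Learn General Word Co-occurrence Rules: A Gradient Flow Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Kailkhura, Wang and Liang proved that gradient flow trains a one-layer softmax transformer to detect whether two designated words both occur. That rule is linear in the word counts, so uniform attention already expresses it. We show that the same model, with all four weight matrices trained from the same random initialization, learns arbitrary pairwise co-occurrence rules, including XOR. The result holds on every training set for which bag-of-words logistic regression has a unique minimizer.

Training has two phases. In Phase 1, the loss stalls at the bag-of-words optimum. In Phase 2, at time $(1+o(1))\log m/(2\lambda)$, it falls to the optimum over all pairwise models. Here $m$ is the embedding dimension and $\lambda$ is explicit. The transition is caused by a token that appears in every sentence and carries no information. If this token is deleted, the stall lasts for time $\Omega(\sqrt m)$.

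For random sentences over $d$ words, we also prove that the early-stopped transformer learns low-rank rules from $\widetilde O(d)$ examples. Merging the key and query matrices raises this number to $\Omega(d^2)$.

## 1 Introduction

Self-attention was designed to let words interact. A basic question about its training is therefore whether gradient methods discover which pairs of words matter.

Yang et al. [YKWL24] studied this question for one softmax head followed by a linear MLP. They trained the key, query, value and MLP matrices together from Gaussian initialization, without merging matrices or linearizing attention. Their label is the AND of the presence of two words. AND is a threshold function of the word counts, and in their proof the movement of attention contributes only a lower-order term to the output.

General co-occurrence rules are different. Suppose that "Bob, banana" and "Alice, apple" are positive, while "Bob, apple" and "Alice, banana" are negative. No weighting of single words fits these labels. Since the MLP is linear, the rule can only be learned by attention. We ask whether this happens, when it happens, and how many examples it takes.

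Our results are as follows.

- **Global optimality among pairwise models.** Under a nondegeneracy assumption on the word counts, gradient flow reaches the loss of the best model with one weight per word and one weight per pair of words. The labels need not follow any such model. The embedding dimension and training time are polynomially bounded, and we find the leading constant of the transition time.
- **The role of the common token.** The data of [YKWL24] include a token, such as "the", that occurs in every sentence. We show that it lets the values grow to order $\sqrt m$ while cancelling under uniform attention. These values amplify the gradient of the attention scores. The plateau lasts $\Theta(\log m)$ with the token and $\Omega(\sqrt m)$ without it.
- **Generalization to unseen pairs.** For uniformly random words, $d\cdot\mathrm{poly}(r,\log d)$ sentences suffice to learn a rank-$r$ sign rule, although almost all word pairs are never observed. The usual reparameterization by one key-query matrix needs $\Omega(d^2)$ sentences for some rules of rank $O(\log^2 d)$.

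### 1.1 Related Work

**Transformer representational power.** The number of heads that one attention layer needs to express a Boolean function is studied in [HX26, RST26]. The model here has one head but sums over all query positions, and our concern is what training finds.

**Training transformers.** The architecture, the initialization and the common token come from [YKWL24]. Global convergence is known under overparameterization and initialization conditions [WLCC23, SHZ+24], and for a preconditioned method [GSB26]. Sparse XOR is learned in [HG25] by two heads with an antisymmetric initialization. Attention can learn more slowly than the output layer [HG26]. Early token associations are described by leading gradient terms in [IOFL26]. A saddle with an unstable key-query mode appears in [CLXL26], and [VRF26] proves that attention polarizes in a value-softmax model. We know of no earlier result in which this jointly trained model reaches the optimum of a nonlinear class on general data.

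**Special tokens.** Theories of attention sinks explain why a special token receives most of the attention [GPB+24, Ran26]. Our mechanism is different: attention stays nearly uniform, and the value of the token becomes large.

**Factorized weights.** Separate keys and queries were linked to the nuclear norm in [TLTO23]. The closest separation to ours is [HZG+25], which compares factorized and merged output-value matrices. Its positive result uses fixed linear attention and a max-margin problem. For matrix factorization, gradient flow need not minimize the nuclear norm [LLL21], but small initialization completes incoherent low-rank positive semidefinite matrices from nearly linear samples [MF24].

We also use several known techniques: conserved layer imbalance [DHL18, MTVM21], self-concordance of the logistic loss [Bac10], leave-one-out analysis [CFMW19], and Rademacher bounds for nuclear norm balls [FS11].

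## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A $d\times d$ matrix is padded with a zero row and column of index $0$ when needed. The letters $C,C_0,\eta$ denote positive absolute constants.

### 2.1 Data Model

**Definition 2.1 (Sentences).** The tokens $0,1,\dots,d$, with $d\ge2$, have orthonormal embeddings $\mu_0,\dots,\mu_d\in\mathbb R^{d+1}$. A sentence $X$ of length $L\ge3$ contains the *common token* $0$ exactly once. Its other tokens are *content words* $w_1,\dots,w_{L-1}\in[d]$, with repetitions allowed. Let $z\in\mathbb N^d$ count the content words, and let $N=zz^\top-\operatorname{diag}(z)$ count their co-occurrences.

A training set is any finite collection of sentences with labels $y\in\{\pm1\}$. We write $\widehat{\mathbb E}$ for the average over it. Weighted averages are allowed, so population losses are included. With $\ell(v)=\log(1+e^{-v})$, the training loss of a predictor $f$ is $\widehat{\mathcal L}(f)=\widehat{\mathbb E}\,\ell(yf(X))$.

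**Definition 2.2 (Pairwise models).** For $b\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$, let
$$f_{b,A}(X)=\sum_l b_{w_l}+\sum_{l\ne l'}A_{w_lw_{l'}}=\langle b,z\rangle+\langle A,N\rangle .$$
The *bag-of-words* loss is $\Phi(b)=\widehat{\mathcal L}(f_{b,0})$. Put $\mathcal L_{\rm bag}=\inf_b\Phi(b)$ and $\mathcal L_{\rm pair}=\inf_{b,A}\widehat{\mathcal L}(f_{b,A})$.

**Assumption 1.** $\Phi$ has a unique minimizer $\beta_\star$.

Equivalently, no $b\neq0$ satisfies $y\langle b,z\rangle\ge0$ on the whole training set. This is the classical overlap condition of logistic regression [AA84]. It implies $\nabla^2\Phi(\beta_\star)\succeq\kappa I$ for some $\kappa>0$. Define
$$g_\star=\frac{y}{1+e^{y\langle\beta_\star,z\rangle}},\qquad R_\star=\widehat{\mathbb E}[g_\star N].$$
The matrix $R_\star$ is the co-occurrence signal left unexplained by single words. By convexity, $R_\star\ne0$ exactly when $\mathcal L_{\rm pair}<\mathcal L_{\rm bag}$.

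**Remark 2.3.** Take the four sentence types of [YKWL24]: both target words, only the first, only the second, or neither, with uniform filler words. Give them equal probability and XOR labels. Then Assumption 1 holds for the population loss with $\beta_\star=0$, and $\mathcal L_{\rm bag}=\log2$ while $\mathcal L_{\rm pair}=0$.

The assumption excludes noiseless AND, which needs no attention. However, any training set satisfies it after we add, with arbitrarily small weight, the $d$ sentences that repeat a single content word, each with both labels.

### 2.2 Transformer Architecture and Training

Identify a sentence with its matrix of embeddings $[X_1,\dots,X_L]$. The model of [YKWL24] is
$$F(X)=\sum_{l=1}^L a^\top WW_VX\,\operatorname{Softmax}\!\Big(\frac{X^\top W_K^\top W_QX_l}{\sqrt m}\Big),$$
where $W_V,W_K,W_Q\in\mathbb R^{m\times(d+1)}$, $W\in\mathbb R^{m_1\times m}$, and $a\in\{\pm1\}^{m_1}$ is fixed. We call $G_k=a^\top WW_V\mu_k$ the *value* of token $k$.

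**Initialization.** All entries are independent. Those of $W$ are $\mathcal N(0,\sigma^2/m_1)$, and those of $W_V,W_K,W_Q$ are $\mathcal N(0,\alpha^2/m)$, where $\alpha,\sigma\in(0,1]$. The scaling of [YKWL24] is $\alpha=1/\widetilde\Theta(\sqrt L)$ and $\sigma=1/\widetilde\Theta(1)$.

**Training.** The parameters $\theta=(W,W_V,W_K,W_Q)$ follow the unregularized flow $\dot\theta=-\nabla_\theta\widehat{\mathcal L}(F)$. We write $F^{(t)}$ and $\widehat{\mathcal L}(t)$ for the model and its loss at time $t$.

**Condition 1.** The number $\Pi\ge2$ is an upper bound on $d,L,m_1,1/\alpha,1/\sigma,1/\kappa$ and $1/\delta$, where $\delta$ is the failure probability. The embedding dimension satisfies $m\ge\Pi^{C_0}$.

## 3 Main Results

**Challenges.** The gradient of the keys and queries starts at order $m^{-1/2}$, while the values move at rate $m$. The flow therefore reaches the neighborhood of a saddle almost at once. General data offer no symmetry that would reduce the dynamics to a few sample types. After the escape, the keys, queries and values all move by amounts that do not vanish with $m$.

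**General idea.** Every sentence has one common token and $L-1$ content words. Adding a multiple of
$$\nu=(1-L,1,\dots,1)\in\mathbb R^{d+1}$$
to the values therefore leaves the output unchanged under uniform attention. We show that this free direction and the attention scores amplify each other at the rate
$$\lambda=\frac{\sqrt2\,\alpha\sigma\,\|R_\star\|_F}{L\sqrt{d+(L-1)^2}}.$$

Assumption 1 and Condition 1 are in force in statements 3.1–3.4.

**Theorem 3.1 (Phase 1).** Suppose $\|R_\star\|_F\ge1/\Pi$. With probability at least $1-\delta$,
$$|\widehat{\mathcal L}(t)-\mathcal L_{\rm bag}|\le\Pi^C e^{2\lambda t}/m\qquad\text{for all }t\ge m^{-1/2}.$$

**Theorem 3.2 (Phase 2).** Suppose $\|R_\star\|_F\ge1/\Pi$, and let $T_2=\frac{\log m}{2\lambda}+\Pi^C$. With probability at least $1-\delta$, the following hold.

1. For all $t\ge T_2$,
$$\widehat{\mathcal L}(t)\le\min_{\|b\|,\|A\|_F\le\Pi}\widehat{\mathcal L}(f_{b,A})+1/\Pi .$$
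2. For $t\in[T_2,m^\eta]$, the function $F^{(t)}$ is uniformly within $m^{-1/3}$ of a pairwise model. Every attention weight is $(1\pm m^{-1/3})/L$.
3. For $t\in[T_2,m^\eta]$, we have $|G_0|\ge\sqrt m/\Pi^C$ and $|G_k+G_0/(L-1)|\le m^{1/10}$ for $k\in[d]$. The squared Frobenius norms of $W_V,W_K,W_Q$ each exceed their initial values by at least $\Pi^{-C}$.

Without the assumption on $R_\star$, item 1 holds with $T_2=\Pi^C\log m$.

Since $\Pi$ can be enlarged, item 1 compares the transformer with any pairwise model at any accuracy. Items 2 and 3 describe the solution. Its attention maps look uniform, but their small deviations are multiplied by large values and carry all the pairwise terms.

**Corollary 3.3 (Sharp transition).** Fix a training set with $R_\star\neq0$, and fix $m_1,\alpha,\sigma$. As $m\to\infty$, in probability,
$$\widehat{\mathcal L}(\tau\log m)\longrightarrow\begin{cases}\mathcal L_{\rm bag},&0<\tau<1/(2\lambda),\\ \mathcal L_{\rm pair},&\tau>1/(2\lambda).\end{cases}$$

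**Theorem 3.4 (Deleting the common token).** Delete the common token from every training sentence and keep everything else. With probability at least $1-\delta$,
$$\widehat{\mathcal L}(t)\ge\mathcal L_{\rm bag}-\Pi^C/\sqrt m\qquad\text{for all }t\le\sqrt m/\Pi^C.$$

We turn to generalization. Let the content words be independent and uniform on $[d]$, and let the label have any conditional distribution. Write $\mathcal L$ for the population loss. Assume that $b\mapsto\mathcal L(f_{b,0})$ has a minimizer $\bar b$. If the word counts are uncorrelated with a balanced label, then $\bar b=0$. Define
$$\mathcal F_\rho=\{f_{b,A}:\ \|b\|_1\le\rho d,\ \|A\|_*\le\rho d\}.$$

**Theorem 3.5 (Nearly linear sample complexity).** Let $\varepsilon,\delta\in(0,1)$. Let $\Lambda\ge2$ be an upper bound on
$$L,\quad 1/\alpha,\quad 1/\sigma,\quad \rho,\quad 1/\varepsilon,\quad 1/\delta,\quad \log d,\quad e^{(L-1)\|\bar b\|_\infty}.$$
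Train on $n\ge d\Lambda^C$ independent examples with $m\ge(dm_1\Lambda)^{C}$. Stop at the first time $\widehat T$ at which $\widehat{\mathcal L}(t)\le\min_{\mathcal F_\rho}\widehat{\mathcal L}+\varepsilon$. With probability at least $1-4\delta$, we have $\widehat T\le(dm_1\Lambda)^C\log m$ and
$$\mathcal L(F^{(\widehat T)})\le\min_{f\in\mathcal F_\rho}\mathcal L(f)+4\varepsilon .$$

Here Assumption 1 is proved rather than assumed. For an example, let $L=3$ and $y=Y_{w_1w_2}$, where $Y$ is a symmetric sign matrix of rank $r$ with zero row sums. Then $\bar b=0$ and $\|Y\|_*\le\sqrt r\,d$. The choice $A=\frac12\log(1/\varepsilon)Y$ has loss at most $\varepsilon$. So $d\cdot\mathrm{poly}(r,\log d,1/\varepsilon)$ examples give test error $O(\varepsilon)$.

The *merged model* replaces $W_K^\top W_Q/\sqrt m$ by one trainable matrix.

**Theorem 3.6 (Merging keys and queries).** Let $L=3$ and let $d$ be even. There is a random symmetric sign matrix $Y$, with zero row sums and rank at most $2\lceil\log^2d\rceil$, for which the following holds. Initialize the merged model independently of $Y$ and the data. Train it on $n$ examples labeled by $Y$, using gradient flow or gradient descent with any step sizes. With probability $1-o(1)$ as $d\to\infty$, its test error is at least $\frac12-n/d^2-o(1)$ at all times.

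## 4 Proof Outline: Two-phase Gradient Flow Analysis

Write $G=\sqrt m\,c\,\nu+(0,\beta)$ with $c\in\mathbb R$ and $\beta\in\mathbb R^d$, and put $S=W_K^\top W_Q$. Up to time $m^\eta$, the transformer is close to a pairwise model with matrix $cS/L$.

### 4.1 Phase 1: Bag-of-words Fit and Plateau

The vector $\beta$ solves bag-of-words regression by time $m^{-1/2}$. After that, $c$ and $\zeta=\langle R_\star,S\rangle$ satisfy, to leading order,
$$\dot c\approx\frac{\sigma^2}{L\|\nu\|^2}\,\zeta,\qquad\dot\zeta\approx\frac{2\alpha^2\|R_\star\|_F^2}{L}\,c .$$
This system has eigenvalues $\pm\lambda$. Its unstable coordinate starts at order $m^{-1/2}$, which explains the time $\log m/(2\lambda)$. See Appendix C.

### 4.2 Phase 2: Joint Evolution of Values and Attention

Once the loss is below $\mathcal L_{\rm bag}$ by a fixed amount, $c$ cannot return to zero. A conservation law keeps the key matrix of full rank. A small parameter gradient therefore forces a small gradient with respect to every pair weight, and convexity gives optimality. See Appendix D.

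### 4.3 Generalization

If the weights grow large before the stopping time, there is a long window in which they move slowly. The residuals barely change on that window. Because the observed word pairs form an expander, the score gradient barely changes in operator norm. A suboptimal model would then make some key-query direction grow exponentially, which the conservation law forbids. This bounds the nuclear norm of $cS$. See Appendix F.

## 5 Discussion and Future Directions

Under Assumption 1, the loss that this transformer reaches in logarithmic time is exactly the optimum over pairwise models. Two features of [YKWL24] turn out to be essential. The common token determines how fast the rule is learned, and the separate key and query matrices determine how many examples are needed.

Our exponents are not optimized. Unlike [YKWL24], we need $m$ to exceed a polynomial in $d$. The positive results concern gradient flow, and Theorem 3.5 needs uniform words. If the word counts satisfy further linear relations, there are more free directions and possibly more saddles, and we leave this case open. It would also be interesting to know whether more layers learn co-occurrences of three or more words in the same way.

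## A Gradient Flow Dynamical System

**Conventions.** The symbols $P$ and $P_t$ denote powers of $\Pi$ and of $\Pi(1+t)$. Their exponents are absolute constants that may change between occurrences. In Appendices A–E, $O(v)$ denotes a quantity of norm at most $Pv$. We write $\mathrm{negl}$ for a quantity of norm at most $P_t/\sqrt m$.

Only finitely many exponents occur. We choose $\eta$ small and then $C_0$ large, so that every $P_t$ is at most $m^{1/10}$ for $t\le m^\eta$, and every $P\log m$ is at most $m^\eta/2$.

By rotation invariance, we take the $\mu_k$ to be the standard basis. Write $V,K,Q$ for $W_V,W_K,W_Q$, and put
$$u=W^\top a,\quad G=V^\top u,\quad S=K^\top Q,\quad Z=[K,Q],\quad x=(1,z).$$
The symbols $u_0,V_0,Z_0$ denote initial values. The model is
$$p_{k|q}=\frac{x_ke^{S_{kq}/\sqrt m}}{\sum_jx_je^{S_{jq}/\sqrt m}},\qquad F_q=\sum_kG_kp_{k|q},\qquad F=\sum_qx_qF_q .$$
Let $g=y/(1+e^{yF})$ be the residual. The negative gradients of the loss with respect to $G$ and $S$ are
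$$\gamma_k=\widehat{\mathbb E}\Big[g\sum_qx_qp_{k|q}\Big],\qquad\Gamma_{kq}=\frac1{\sqrt m}\widehat{\mathbb E}\big[g\,x_qp_{k|q}(G_k-F_q)\big].\tag{1}$$
The chain rule gives
$$\dot u=m_1V\gamma,\quad\dot V=u\gamma^\top,\quad\dot K=Q\Gamma^\top,\quad\dot Q=K\Gamma,\quad\dot G=(\|u\|^2I+m_1V^\top V)\gamma.\tag{2}$$
Since $\langle G,\gamma\rangle=\widehat{\mathbb E}[gF]$,
$$\tfrac{d}{dt}\|V\|_F^2=\tfrac1{m_1}\tfrac d{dt}\|u\|^2=2\widehat{\mathbb E}[gF],\qquad\tfrac d{dt}\|K\|_F^2=\tfrac d{dt}\|Q\|_F^2=2\langle\Gamma,S\rangle.\tag{3}$$
Let $\mathcal D=\|\dot\theta\|^2=-\frac d{dt}\widehat{\mathcal L}$. By Cauchy–Schwarz,
$$\|\theta(t)-\theta(t')\|^2\le(t-t')\int_{t'}^t\mathcal D .\tag{4}$$
In particular, the flow exists for all time.

Define $c$ and $\beta$ by $G=\sqrt m\,c\,\nu+(0,\beta)$, and set $\beta_0=0$. With $D_\nu=\operatorname{diag}(\nu)$, put
$$R=\widehat{\mathbb E}[gN],\qquad M=D_\nu\widehat{\mathbb E}[gxx^\top],\qquad\Xi_{kq}=\tfrac1L\widehat{\mathbb E}\big[g\,x_kx_q(\beta_k-\langle\beta,z\rangle/L)\big].$$
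Every entry of $\widehat{\mathbb E}[gxx^\top]-R$ is zero or an entry of $\widehat{\mathbb E}[gx]$. Also $D_\nu R=R$. Hence
$$M=R+O(\|\widehat{\mathbb E}[gx]\|).\tag{5}$$
Convexity of $\ell$ gives, for all $b,A$,
$$\widehat{\mathcal L}(t)-\widehat{\mathcal L}(f_{b,A})\le\langle R,A\rangle+\langle b,\widehat{\mathbb E}[gz]\rangle-\widehat{\mathbb E}[gF].\tag{6}$$

**Lemma A.1 (Softmax expansion).** If $\|S\|\le\sqrt m$, then
$$F=\langle\beta,z\rangle+\frac cL\,x^\top D_\nu Sx+O\Big(\frac{(\|\beta\|+|c|\|S\|)\|S\|}{\sqrt m}\Big)\quad\text{on every sentence},\tag{7}$$
$$\gamma=\widehat{\mathbb E}[gx]+O\Big(\frac{\|S\|}{\sqrt m}\Big),\qquad\sqrt m\,\langle\nu,\gamma\rangle=\frac{\langle M,S\rangle}L+O\Big(\frac{\|S\|^2}{\sqrt m}\Big),\tag{8}$$
$$\Gamma=\frac cLM+\frac{\Xi}{\sqrt m}+O\Big(\frac{|c|\|S\|}{\sqrt m}+\frac{\|\beta\|\|S\|}m\Big).\tag{9}$$
The first two terms of (7) form a pairwise model whose matrix $A$ is the $[d]\times[d]$ block of $cS/L$.

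*Proof.* Put $\bar S_q=\sum_jx_jS_{jq}/L$. Taylor expansion gives
$$p_{k|q}=\frac{x_k}L\Big(1+\frac{S_{kq}-\bar S_q}{\sqrt m}+O(\|S\|^2/m)\Big).$$
Since $\sum_qx_q=L$, the first part of (8) follows. Since $\langle\nu,x\rangle=0$,
$$\sum_k\nu_kp_{k|q}=\frac{\sum_kx_k\nu_kS_{kq}}{L\sqrt m}+O\Big(\frac{\|S\|^2}m\Big),\qquad\sum_k\beta_kp_{k|q}=\frac{\langle\beta,z\rangle}L+O\Big(\frac{\|\beta\|\|S\|}{\sqrt m}\Big).$$
These give (7) and the second part of (8). They also give
$$F_q=\langle\beta,z\rangle/L+O(|c|\|S\|+\|\beta\|\|S\|/\sqrt m).$$
Substituting this into (1) proves (9).

For the last claim, any matrix $B$ satisfies
$$x^\top Bx=B_{00}+\sum_{k\ge1}(B_{0k}+B_{k0}+B_{kk})z_k+\langle B,N\rangle.$$
The constant is linear in $z$, because $\sum_kz_k=L-1$. ∎

## B Initialization and A Priori Bounds

**Lemma B.1.** With probability at least $1-\delta/2$, the matrices $Z_0^\top Z_0$ and $V_0^\top V_0$ equal $\alpha^2I+O(m^{-1/2})$, and
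$$\|u_0\|^2/m=\sigma^2+O(m^{-1/2}),\qquad G(0)=O(1),\qquad\widehat{\mathcal L}(0)=O(1).$$

*Proof.* The vector $u_0$ has independent $\mathcal N(0,\sigma^2)$ entries. The Gram entries and $\|u_0\|^2/m$ have the stated means and variance at most $2/m$. Also $\mathbb E\,G_k(0)^2\le1$. Apply Chebyshev's inequality and a union bound, and use $|F|\le L\|G\|$. ∎

We work on this event throughout Appendices B–F.

**Lemma B.2.** We have $\|\beta_\star\|=O(1)$ and $\|b\|=O(1+\Phi(b))$ for all $b$. If $\Phi(b)=O(1)$, then
$$\|b-\beta_\star\|^2=O(\Phi(b)-\mathcal L_{\rm bag}),\qquad\Phi(b)-\mathcal L_{\rm bag}=O(\|\nabla\Phi(b)\|^2).$$

*Proof.* From $|\ell'''|\le\ell''$ we get
$$\ell''(v+v')\ge e^{-|v'|}\ell''(v).\tag{10}$$
So $\nabla^2\Phi\succeq(\kappa/e)I$ within distance $1/L$ of $\beta_\star$. By convexity,
$$\Phi(b)-\mathcal L_{\rm bag}\ge\frac{\kappa}{2e}\min\{\|b-\beta_\star\|^2,\ \|b-\beta_\star\|/L\}.$$
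Taking $b=0$ bounds $\beta_\star$, and the next two claims follow. The last claim follows from $\Phi(b)-\mathcal L_{\rm bag}\le\|\nabla\Phi(b)\|\|b-\beta_\star\|$. ∎

**Lemma B.3.** For $t\le m^\eta$, the quantities $\|V\|_F,\|Z\|_F,\|S\|,|c|$ are at most $P_t$, and $\|u\|^2/m=\sigma^2+\mathrm{negl}$. Moreover,
$$\|\beta\|=O(1+|c|\|S\|),\tag{11}$$
$$\widehat{\mathbb E}[gx]=(1+\sqrt{\mathcal D})\,\mathrm{negl},\qquad\Gamma=\frac cLR+(1+\sqrt{\mathcal D})\,\mathrm{negl},\tag{12}$$
$$\|U(t)\|_F^2-\|U(0)\|_F^2=c^2\|\nu\|^2/\sigma^2+\mathrm{negl}\qquad\text{for each }U\in\{V,K,Q\}.\tag{13}$$

*Proof.* Inequality (4) bounds $V$, $Z$ and hence $S$. Equation (3) then gives the claim on $u$. Thus $\|G\|\le\sqrt m\,P_t$, which bounds $c$.

The loss $\ell$ is 1-Lipschitz and $\widehat{\mathcal L}(t)=O(1)$. So Lemma B.2 and (7) give
$$\|\beta\|\le P\big(1+|c|\|S\|+\|\beta\|\|S\|/\sqrt m\big).$$
Absorbing the last term proves (11).

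By (2), $\|\gamma\|\le\sqrt{\mathcal D}/\|u\|=O(\sqrt{\mathcal D/m})$. Together with (5), (8) and (9), this proves (12).

Finally, (2) gives $\dot G=m(\sigma^2I+\mathrm{negl})\gamma$, so
$$\tfrac d{dt}\|G\|^2/m=2\sigma^2\widehat{\mathbb E}[gF]+\sqrt{\mathcal D}\,\mathrm{negl}.$$
By (7), (9) and (12),
$$\langle\Gamma,S\rangle=\widehat{\mathbb E}[gF]+(1+\sqrt{\mathcal D})\,\mathrm{negl}.$$
Compare these with (3) and integrate, using $\int_0^t(1+\sqrt{\mathcal D})\le P_t$. Since $\|G\|^2/m=c^2\|\nu\|^2+\mathrm{negl}$ and $\|G(0)\|^2/m=\mathrm{negl}$, we obtain (13). ∎

**Lemma B.4 (Keys and queries do not degenerate).** For all $t$,
$$\mathcal D\ge\frac{\alpha^2}4\|\Gamma\|_F^2,\qquad\sigma_{\min}(Z)\ge\frac{\alpha^2}{4\|Z\|}.$$

*Proof.* Put
$$\widetilde\Gamma=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
By (2), $Z=Z_0\Psi$, where $\dot\Psi=\Psi\widetilde\Gamma$ and $\Psi(0)=I$. Since $\widetilde\Gamma J+J\widetilde\Gamma=0$, we have $\Psi J\Psi^\top=J$. Hence $\Psi^{-1}=J\Psi^\top J$ and $\Psi^\top J\Psi=J$. Lemma B.1 gives $\sigma_{\min}(Z_0)\ge\alpha/2$.

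For $\tilde v=(v,0)$ we have $\|\Psi\tilde v\|^2\ge\tilde v^\top\Psi^\top J\Psi\tilde v=\|v\|^2$. So $\|Kv\|\ge\alpha\|v\|/2$, and the first claim follows from $\mathcal D\ge\|K\Gamma\|_F^2$.

The second claim follows from $\sigma_{\min}(\Psi)=1/\|\Psi\|$ and $\|\Psi\|\le2\|Z\|/\alpha$. ∎

## C Training Dynamics: Phase 1

Put $t_0=m^{-1/2}$ and
$$h=m^{-1/2}+|c|+\|Z-Z_0\|_F,\qquad\tilde c=\frac{\langle\nu,G\rangle}{\sqrt m\,\|\nu\|^2}=c+\frac{\langle\mathbf 1,\beta\rangle}{\sqrt m\,\|\nu\|^2}.$$
For $t\le m^\eta$, equations (2) and (8) give
$$\dot{\tilde c}=\frac{\|u\|^2}m\,\frac{\langle M,S\rangle}{L\|\nu\|^2}+O\Big(\frac{\|S\|^2+\|V\|^2\|\gamma\|}{\sqrt m}\Big).\tag{14}$$

### C.1 Fitting the Word Counts

**Lemma C.1.** On $[0,t_0]$ we have $h=O(m^{-1/2})$, and $\tilde c$ and $Z$ change by $O(1/m)$. Moreover, $\widehat{\mathcal L}(t_0)\le\mathcal L_{\rm bag}+P/m$. In particular, $\int_{t_0}^\infty\mathcal D\le1$.

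*Proof.* On this interval $V,Z,c,\beta$ are $O(1)$ by Lemma B.3. Thus (9) and (14) give
$$\dot Z=O(|c|+m^{-1/2}),\qquad\dot{\tilde c}=O(\|S\|+m^{-1/2}).$$
Both derivatives are $O(1)$, while $\tilde c(0)$ and $S(0)$ are $O(m^{-1/2})$. So $h$ and $S$ are $O(m^{-1/2})$ on $[0,t_0]$. The derivatives are then $O(m^{-1/2})$, and the changes are $O(1/m)$.

Now (7) gives $F=\langle\beta,z\rangle+O(1/m)$. By (8), the content coordinates of $\gamma$ equal $-\nabla\Phi(\beta)+O(1/m)$. Lemma B.2 yields
$$\mathcal D\ge\|u\|^2\|\gamma\|^2\ge\frac mP\big(\widehat{\mathcal L}-\mathcal L_{\rm bag}-P/m\big).$$
Therefore $\widehat{\mathcal L}(t_0)-\mathcal L_{\rm bag}\le P/m+Pe^{-\sqrt m/P}=O(1/m)$. The last claim uses $\mathcal L_{\rm bag}\le\log2$. ∎

### C.2 Leaving the Plateau

**Lemma C.2.** Suppose $\|R_\star\|_F\ge1/\Pi$, and let $\varphi(t)=e^{\lambda t}/\sqrt m$. There is a deterministic time $T_1$ with $1/P\le\varphi(T_1)\le1$ such that, with probability at least $1-\delta$:

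- on $[t_0,T_1]$, we have $h\le1$ and $\widehat{\mathcal L}-\mathcal L_{\rm bag}=O(\varphi^2)$;
- $\widehat{\mathcal L}(T_1)\le\mathcal L_{\rm bag}-1/P$.

*Proof.* We have $1/P\le\lambda\le P$, so all times with $\varphi\le1$ are at most $m^\eta$.

*Step 1: linearization.* Consider such a time $t\ge t_0$ at which $h\le1$. Then $S=O(h)$. By (11) and (13), $\beta$ and $V$ are $O(1)$. By (3), $\|u\|^2/m=\sigma^2+O(h)$. Equation (7) gives $F=\langle\beta,z\rangle+O(h^2)$. With Lemma C.1,
$$\mathcal L_{\rm bag}\le\Phi(\beta)=\widehat{\mathcal L}(t)+O(h^2)\le\mathcal L_{\rm bag}+O(h^2).\tag{15}$$
So $\beta=\beta_\star+O(h)$ by Lemma B.2, and $g=g_\star+O(h)$ on each training example.

Optimality of $\beta_\star$ gives $\widehat{\mathbb E}[g_\star z]=0$. Summing the coordinates gives $\widehat{\mathbb E}[g_\star]=0$. Consequently
$$\gamma=O(h),\qquad M=R_\star+O(h),\qquad\Gamma=\frac cLR_\star+\frac{\Xi_\star}{\sqrt m}+O(h^2),\tag{16}$$
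where $\Xi_\star=O(1)$ is the deterministic value of $\Xi$ at $(g_\star,\beta_\star)$.

Let $\zeta=\langle R_\star,S\rangle$, $a_1=\sigma^2/(L\|\nu\|^2)$ and $a_2=2\alpha^2\|R_\star\|_F^2/L$. Then $\lambda^2=a_1a_2$. We have
$$\dot S=\Gamma Q^\top Q+K^\top K\Gamma=2\alpha^2\Gamma+O(h^2),\qquad c=\tilde c-\frac{\langle\mathbf 1,\beta_\star\rangle}{\sqrt m\,\|\nu\|^2}+O(h^2).$$
Together with (14) and (16), these give
$$\dot{\tilde c}=a_1\zeta+O(h^2),\qquad\dot\zeta=a_2(\tilde c+a_0/\sqrt m)+O(h^2)$$
for a deterministic number $a_0=O(1)$. Hence the variables $\xi_\pm=\tilde c+a_0/\sqrt m\pm\sqrt{a_1/a_2}\,\zeta$ satisfy
$$\dot\xi_\pm=\pm\lambda\xi_\pm+O(h^2),\qquad c=\tfrac12(\xi_++\xi_-)+O(m^{-1/2}).\tag{17}$$

*Step 2: upper bound on $h$.* Let $B\ge1$. Suppose that $h\le B\varphi$ on $[t_0,t]$ and $\varphi(t)\le B^{-2}$. Variation of constants in (17) gives
$$\xi_\pm(t)=\xi_\pm(t_0)e^{\pm\lambda(t-t_0)}+O(B^2\varphi(t)^2).\tag{18}$$
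Since $\xi_\pm(t_0)=O(m^{-1/2})$, we get $c=O(\varphi+B^2\varphi^2)=O(\varphi)$ on $[t_0,t]$. Integrating $\dot Z=O(|c|+m^{-1/2})$ gives $h\le P_1\varphi$. Here $P_1$ is a power of $\Pi$ that does not depend on $B$, and we take it large enough that the bound also holds at $t_0$.

Choose $B=2P_1$. By continuity, $h\le B\varphi\le1$ until $\varphi$ reaches $B^{-2}$. Now (15) proves the first item on that interval.

*Step 3: lower bound on the unstable coordinate.* Condition on $u_0$ and $Z_0$. The variable $\sqrt m\,\tilde c(0)=\langle V_0\nu,u_0\rangle/\|\nu\|^2$ is Gaussian with variance $\alpha^2\|u_0\|^2/(m\|\nu\|^2)$. This is at least $1/P$ when $\|u_0\|^2\ge m\sigma^2/2$. The other terms of $\xi_+(0)$ are fixed by the conditioning. So, outside a further event of probability $\delta/2$,
$$|\xi_+(0)|\ge1/(P\sqrt m).$$
By Lemma C.1, $\xi_+(t_0)=\xi_+(0)+O(1/m)$. Equations (16)–(18) now give
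$$\|\Gamma\|_F\ge\varphi/P_2-P_2(\varphi^2+m^{-1/2})$$
for a power $P_2$ of $\Pi$.

Define $T_1$ by $\varphi(T_1)=\min\{B^{-2},1/(4P_2^2)\}$. For large $C_0$, we have $T_1-1/\lambda\ge t_0$, and $\|\Gamma\|_F\ge1/P$ on $[T_1-1/\lambda,T_1]$. By Lemma B.4, the loss decreases by at least $1/P$ on this interval. With Lemma C.1, this proves the second item. ∎

**Proof of Theorem 3.1.** Lemma C.2 covers $t\le T_1$. For later times, $\varphi^2\ge1/P$, and both $\widehat{\mathcal L}(t)$ and $\mathcal L_{\rm bag}$ lie in $[0,1]$. So the bound holds after enlarging $C$. ∎

## D Training Dynamics: Phase 2

**Lemma D.1.** On the event of Lemma C.2, $|c|\ge1/P$ on $[T_1,m^\eta]$.

*Proof.* We may assume $|c|\le1$. Then $S=O(1)$ by (13), so (7) gives
$$\widehat{\mathcal L}(t)\ge\Phi(\beta)-P|c|-\mathrm{negl}\ge\mathcal L_{\rm bag}-P|c|-\mathrm{negl}.$$
But $\widehat{\mathcal L}(t)\le\widehat{\mathcal L}(T_1)\le\mathcal L_{\rm bag}-1/P$. ∎

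**Proof of Theorem 3.2.** Put $\varepsilon=1/\Pi$. Let $T$ be a power of $\Pi$ to be chosen, and let
$$\mathcal U=\{t\in[T_1,T_1+T]:\ \widehat{\mathbb E}[gF]\ge-\varepsilon/2\}.$$
Since $v/(1+e^v)\le1/2$, equation (3) shows that $\frac d{dt}\|V\|_F^2$ is at most $1$ on $\mathcal U$. It is at most $-\varepsilon$ on the rest of the interval. Therefore
$$0\le\|V(T_1)\|_F^2+|\mathcal U|-\varepsilon(T-|\mathcal U|).$$
As $V(T_1)=O(1)$, we have $|\mathcal U|\ge\varepsilon T/4\ge1$ for large $T$. Since $\int_{t_0}^\infty\mathcal D\le1$, some $t\in\mathcal U$ has $\mathcal D(t)\le4/(\varepsilon T)$.

At that time, Lemmas B.4 and D.1 and (12) give
$$\|R\|_F\le P/\sqrt T+\mathrm{negl},\qquad\widehat{\mathbb E}[gz]=\mathrm{negl},$$
where $P$ does not depend on $T$. By (6), for all $\|b\|,\|A\|_F\le\Pi$,
$$\widehat{\mathcal L}(t)-\widehat{\mathcal L}(f_{b,A})\le P/\sqrt T+\mathrm{negl}+\varepsilon/2\le\varepsilon$$
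once $T$ is a large enough power of $\Pi$. The loss is nonincreasing and $T_1\le\log m/(2\lambda)$, so item 1 follows.

Item 2 follows from Lemmas A.1 and B.3. Item 3 follows from Lemma D.1, (11) and (13), because $G_0=(1-L)\sqrt m\,c$ and $\beta_k=G_k+G_0/(L-1)$.

Now drop the assumption on $R_\star$. If $\|R_\star\|_F\ge\Pi^{-3}$, apply the above with $\Pi^3$ in place of $\Pi$. Otherwise, convexity gives
$$\mathcal L_{\rm bag}-\widehat{\mathcal L}(f_{b,A})\le\langle R_\star,A\rangle\le\Pi^{-2},$$
and item 1 already holds at $t_0$ by Lemma C.1. ∎

**Proof of Corollary 3.3.** For $\tau<1/(2\lambda)$, Theorem 3.1 bounds the error by $\Pi^Cm^{2\lambda\tau-1}\to0$. For $\tau>1/(2\lambda)$ and any fixed large $\Pi$, the time $\tau\log m$ eventually lies in $[T_2,m^\eta]$. Item 2 of Theorem 3.2 gives $\widehat{\mathcal L}\ge\mathcal L_{\rm pair}-m^{-1/3}$. Item 1 gives the matching upper bound as $\Pi\to\infty$. ∎

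## E Training Without the Common Token

**Proof of Theorem 3.4.** Let $\beta=(G_1,\dots,G_d)$ in this proof. Equations (1) and (2) hold with $x=(0,z)$. Initially $\|Z\|\le2$. As long as $\|Z\|\le4$, we have $\|S\|\le16$, and hence
$$F=\langle\beta,z\rangle+O(\|\beta\|/\sqrt m).$$
Lemma B.2 and $\widehat{\mathcal L}(t)=O(1)$ give $\|\beta\|\le P(1+\|\beta\|/\sqrt m)$. So $\beta=O(1)$, and $\Gamma=O(m^{-1/2})$ by (1).

Then (2) gives $\|Z(t)\|\le2e^{Pt/\sqrt m}$. Thus $\|Z\|\le4$ persists until time $\sqrt m/(2P)$. Until then, $\widehat{\mathcal L}(t)\ge\Phi(\beta)-P/\sqrt m\ge\mathcal L_{\rm bag}-P/\sqrt m$. ∎

## F Generalization

In this appendix, $v\lesssim v'$ means $v\le\Lambda^{C'}v'$ for an absolute constant $C'$. In particular, $\log(d/\delta)\lesssim1$. Put $\bar n=n/d$, which exceeds any required fixed power of $\Lambda$. The concentration inequalities are stated in Appendix H.

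### F.1 Regularity of the Sample

**Lemma F.1.** With probability at least $1-\delta$, Assumption 1 holds with $\kappa\gtrsim1/d$.

*Proof.* Let $\mathcal B=\{b:\|b-\bar b\|_\infty\le1/L\}$. For $b\in\mathcal B$, we have $\ell''(y\langle b,z\rangle)\gtrsim1$ on every sentence. Also $\mathbb E[zz^\top]\succeq I/d$ and $\mathbb E\,\nabla\Phi(\bar b)=0$. Matrix Chernoff and scalar Bernstein bounds give, with probability $1-\delta/3$,
$$\sum_iz_iz_i^\top\gtrsim\bar nI,\qquad|n\,\partial_k\Phi(\bar b)|\lesssim\sqrt{\bar n}\quad\text{for all }k .$$
Let $\hat b$ minimize $\Phi$ on $\mathcal B$. Strong convexity gives $\|\hat b-\bar b\|\lesssim\sqrt{d/\bar n}$. It suffices to show that $\hat b$ is an interior point.

This is immediate if $\bar n/d$ exceeds a suitable fixed power of $\Lambda$. So assume $\bar n\lesssim d$, which also implies $d\ge L$.

Let $I_k$ index the sentences containing word $k$. For $j\ne k$, put $v^k_j=\sum_{i\in I_k}z_{ij}$. The same concentration bounds give, with probability $1-\delta/3$ and for all $k$,
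$$\|v^k\|_1\lesssim\bar n,\qquad\|v^k\|_\infty\lesssim1+\bar n/d\lesssim1,\qquad\sum_{i\notin I_k}z_iz_i^\top\gtrsim\bar nI,$$
where the last bound is on the coordinates other than $k$. In particular, $\|v^k\|^2\lesssim\bar n$.

Let $b^k$ minimize the total loss of the sentences outside $I_k$, over the box in the coordinates other than $k$. The vector $\hat b_{-k}$ minimizes the same function plus a convex function whose gradient has norm at most $\|v^k\|$. Thus $\|\hat b_{-k}-b^k\|\lesssim\|v^k\|/\bar n$. It follows that
$$\sum_jv^k_j|\hat b_j-b^k_j|\lesssim1,\qquad\frac{\|b^k-\bar b_{-k}\|_1}{d-1}\lesssim\bar n^{-1/2}.$$

Condition on the positions of $k$ and on the labeled sentences outside $I_k$. This fixes $b^k$. The other content words in the sentences of $I_k$ remain independent and uniform on $[d]\setminus\{k\}$. By Hoeffding's inequality, with probability $1-\delta/3$ and for all $k$,
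$$\sum_jv_j^k|b^k_j-\bar b_j|\le\|v^k\|_1\frac{\|b^k-\bar b_{-k}\|_1}{d-1}+\sqrt{\|v^k\|_1\log(3d/\delta)}.$$
On all three events, we conclude that $\sum_jv_j^k|\hat b_j-\bar b_j|\lesssim\sqrt{\bar n}$.

By the mean value theorem,
$$n\,\partial_k\Phi(\hat b)=n\,\partial_k\Phi(\bar b)+\sum_{i\in I_k}\ell''_i\,z_{ik}\langle\hat b-\bar b,z_i\rangle,\qquad 1\lesssim\ell_i''\le1 .$$
Suppose $|\hat b_k-\bar b_k|=1/L$. Coordinate $k$ contributes $\gtrsim\bar n$ to the right side, with the sign of $\hat b_k-\bar b_k$. All other terms total $\lesssim\sqrt{\bar n}$. Moving $\hat b_k$ toward $\bar b_k$ then lowers $\Phi$, a contradiction. ∎

**Lemma F.2.** With probability at least $1-\delta$, every function $v$ from the training examples to $[-1,1]$ satisfies
$$\|\widehat{\mathbb E}[vN]\|\lesssim\frac1d\Big((\widehat{\mathbb E}|v|)^{1/3}+\bar n^{-1/2}\Big).$$

*Proof.* Since $N=\sum_{l\neq l'}e_{w_l}e_{w_{l'}}^\top$, it suffices to treat one pair of positions. Let $H=\widehat{\mathbb E}[e_{w_l}e_{w_{l'}}^\top]$. Matrix Bernstein gives
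$$\|H-\mathbf 1\mathbf 1^\top/d^2\|\lesssim\bar n^{-1/2}/d .$$
Put $s=(\widehat{\mathbb E}|v|)^{1/3}$ and $H_v=\widehat{\mathbb E}[|v|\,e_{w_l}e_{w_{l'}}^\top]$. By entrywise domination, it suffices to bound $\|H_v\|$.

Call a row or column of $H_v$ heavy if its sum exceeds $s/d$. The entries of $H_v$ sum to $s^3$, so there are at most $s^2d$ heavy rows and at most $s^2d$ heavy columns. After they are removed, the Schur test bounds the norm by $s/d$.

The heavy rows are dominated entrywise by the same rows of $H$. Their norm is therefore at most
$$\sqrt{s^2d\cdot d}\,/d^2+\|H-\mathbf 1\mathbf 1^\top/d^2\|\lesssim(s+\bar n^{-1/2})/d.$$
The same bound holds for the heavy columns. ∎

### F.2 Size of the Weights at the Stopping Time

Work on the events of Lemmas F.1 and F.2. Take $\Pi$ to be a sufficiently large fixed power of $dm_1\Lambda$. Every $f_{b,A}\in\mathcal F_\rho$ has $\|b\|,\|A\|_F\le\Pi$. So Theorem 3.2 gives $\widehat T\le\Pi^C\log m\le m^\eta/2$ with probability $1-\delta$. We work on this event too.

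**Lemma F.3.** For all $t\le\widehat T$, we have $\|V\|_F\lesssim\sqrt d$. Consequently, $|c|\lesssim1$ and $\|Z\|_F^2\lesssim d$.

*Proof.* Let $\omega$ be a large fixed power of $\Lambda$, chosen at the end. The exponents hidden by $\lesssim$ in this proof do not depend on $\omega$. We may assume $\bar n\ge\omega^4$ and that all negligible terms are at most $(d\omega)^{-20}$.

Suppose that $\|V\|_F$ reaches $2\omega^4\sqrt d$ by time $\widehat T$. Lemma C.1 and (13) give $\|V\|_F^2\le3d$ on $[0,t_0]$. So there is an open interval inside $(t_0,\widehat T)$ on which $\|V\|_F$ passes from $\omega^4\sqrt d$ to $2\omega^4\sqrt d$ while staying between these values.

*Step 1: a slow window.* Let $\mathcal U$ be the part of this interval where $\widehat{\mathbb E}[gF]\ge0$. By (3), $\|V\|_F$ increases only on $\mathcal U$. Hence
$$\omega^4\sqrt d\le\int_{\mathcal U}\sqrt{\mathcal D}\le\sqrt{|\mathcal U|}.$$
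Put $\tau=d/\omega^3$. By Fubini's theorem,
$$\int_{\mathcal U}\Big(\mathcal D(t)+\frac1\tau\int_t^{t+\tau}\mathcal D\Big)dt\le2 .$$
So the integrand is at most $2/(\omega^8d)$ at some $t^\circ\in\mathcal U$. A superscript $\circ$ will denote evaluation at $t^\circ$.

On $\mathcal I=[t^\circ,t^\circ+\tau]$, inequality (4) gives $\|\theta-\theta^\circ\|\le\sqrt{2d}\,\omega^{-7}$. Also $\|G-G^\circ\|\le2\sqrt m\,\|V-V^\circ\|+P_t$. By (11), (13) and $d\le\|\nu\|^2\lesssim d$, we have on $\mathcal I$
$$\omega^4\lesssim|c|\lesssim\omega^4,\qquad|c-c^\circ|\lesssim\omega^{-7},\qquad\|Z\|_F\lesssim\omega^4\sqrt d .\tag{19}$$
Lemma F.2 and (12) give $\|R^\circ\|\lesssim1/d$, $\|\Gamma^\circ\|\lesssim\omega^4/d$ and $\widehat{\mathbb E}[g^\circ x]=\mathrm{negl}$.

*Step 2: the score gradient is almost constant on the window.* The function $\ell$ is convex with $\ell''\le1/4$. Hence, for $t\in\mathcal I$,
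$$2\widehat{\mathbb E}(g-g^\circ)^2\le\widehat{\mathcal L}(t)-\widehat{\mathcal L}(t^\circ)+\widehat{\mathbb E}[g^\circ(F-F^\circ)]\le\widehat{\mathbb E}[g^\circ(F-F^\circ)].$$
By (7) and (9), the right side equals
$$\frac c{c^\circ}\langle\Gamma^\circ,S-S^\circ\rangle+\frac{c-c^\circ}{c^\circ}\langle\Gamma^\circ,S^\circ\rangle+\mathrm{negl}.$$
Expanding $S=K^\top Q$ and using (2) and (3),
$$|\langle\Gamma^\circ,S-S^\circ\rangle|\le|\langle\dot Z^\circ,Z-Z^\circ\rangle|+\|\Gamma^\circ\|\,\|Z-Z^\circ\|_F^2\lesssim\omega^{-11}+\omega^{-10},$$
$$|\langle\Gamma^\circ,S^\circ\rangle|=\tfrac12|\langle Z^\circ,\dot Z^\circ\rangle|\lesssim1 .$$
Thus $\widehat{\mathbb E}|g-g^\circ|\lesssim\omega^{-5}$. Since $|g-g^\circ|\le1$, Lemma F.2 gives $\|R-R^\circ\|\lesssim\omega^{-5/3}/d$. By (12) and (19),
$$\int_{\mathcal I}\|\Gamma-\Gamma^\circ\|\,dt\lesssim\frac d{\omega^3}\cdot\frac{\omega^{-7}+\omega^{4-5/3}}d\lesssim\omega^{-2/3}.$$
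For large $\omega$, this integral is at most $1/4$.

*Step 3: exponential growth.* Since $t^\circ<\widehat T$, the loss at $t^\circ$ exceeds that of some $f_{b,A}\in\mathcal F_\rho$ by more than $\varepsilon$. As $t^\circ\in\mathcal U$, inequality (6) gives $\langle R^\circ,A\rangle\ge\varepsilon/2$. So $\|R^\circ\|\ge\varepsilon/(2\rho d)$. By (12) and (19), $\tau\|\Gamma^\circ\|\gtrsim\omega$.

Write $Z(t^\circ+\tau)=Z^\circ\Psi_{\mathcal I}$, where $\Psi_{\mathcal I}$ is the propagator of $\dot\Psi=\Psi\widetilde\Gamma$ across $\mathcal I$. The Dyson series and Step 2 give
$$\|\Psi_{\mathcal I}-e^{\tau\widetilde\Gamma^\circ}\|\le(e^{1/4}-1)\,e^{\tau\|\Gamma^\circ\|}.$$
The symmetric matrix $\widetilde\Gamma^\circ$ has largest eigenvalue $\|\Gamma^\circ\|$. Using Lemma B.4 and (19), we obtain
$$\tfrac12e^{\tau\|\Gamma^\circ\|}\le\|\Psi_{\mathcal I}\|\le\frac{\|Z(t^\circ+\tau)\|}{\sigma_{\min}(Z^\circ)}\lesssim\omega^8d .$$
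Since $\log d\le\Lambda$, this implies $\omega\lesssim1+\log\omega$. That is false when $\omega$ is a large enough power of $\Lambda$.

So $\|V\|_F<2\omega^4\sqrt d$ up to time $\widehat T$. The other claims follow from (13). ∎

### F.3 Proof of Theorem 3.5

By Lemmas A.1 and F.3, $F^{(\widehat T)}=f_{\hat b,\hat A}+\mathrm{negl}$ on all sentences, for some $\hat b$ and $\hat A$ with
$$\|\hat A\|_*\le|c|\,\|K\|_F\|Q\|_F\le\rho_1d .$$
Here $\rho_1\lesssim1$ is deterministic. Since $0\in\mathcal F_\rho$, we also have $\widehat{\mathcal L}(f_{\hat b,\hat A})\le2$. It remains to bound $\hat b$ and apply uniform convergence.

We first show that a large linear part forces a large population loss. For $v\in\mathbb R^d$ with average entry $\bar v$, Jensen's inequality gives
$$\mathbb E|\langle v,z\rangle|\ge(L-1)|\bar v|,\qquad\mathbb E|\langle v,z\rangle|\ge\|v\|_1/d-(L-2)|\bar v| .$$
So $\mathbb E|\langle v,z\rangle|\ge\|v\|_1/(2d)$. Integrating (10) twice gives
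$$\ell(s+s')-\ell(s)-\ell'(s)s'\ge\ell''(s)(|s'|-1).$$
Apply this at $s=y\langle\bar b,z\rangle$, where $\ell''(s)\ge1/(4\Lambda)$. The left side is nonnegative, so it is also at least $(|s'|-1)/(4\Lambda)$. The population gradient vanishes at $\bar b$, and $\mathbb E|\langle A,N\rangle|\le L^2\|A\|_F/d$. Hence
$$\mathcal L(f_{b,A})\ge\frac1{4\Lambda}\Big(\frac{\|b-\bar b\|_1}{2d}-1\Big)-\frac{L^2\|A\|_*}d .$$
We can therefore choose $\rho_2\lesssim1$, with $\rho_2\ge\max\{\rho,\rho_1\}$, such that $\mathcal L(f_{b,A})\ge4$ whenever $\|b\|_1=\rho_2d$ and $\|A\|_*\le\rho_1d$.

Let $s_i$ be independent uniform signs. Symmetrization, contraction and the Bernstein bounds give
$$\mathbb E\sup_{\mathcal F_{\rho_2}}|\widehat{\mathcal L}-\mathcal L|\le\frac{4\rho_2d}n\,\mathbb E\Big(\Big\|\sum_is_iz_i\Big\|_\infty+\Big\|\sum_is_iN_i\Big\|\Big)\lesssim\bar n^{-1/2}.$$
By Markov's inequality, the supremum is at most $\varepsilon$ with probability $1-\delta$.

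Suppose $\|\hat b\|_1>\rho_2d$. Scale $f_{\hat b,\hat A}$ toward zero until its linear part has $\ell_1$ norm $\rho_2d$. The scaled model lies in $\mathcal F_{\rho_2}$. Its training loss is at most $2$ by convexity, and its population loss is at least $4$. This contradicts uniform convergence. So $f_{\hat b,\hat A}\in\mathcal F_{\rho_2}$, and
$$\mathcal L(F^{(\widehat T)})\le\widehat{\mathcal L}(\widehat T)+\varepsilon+\mathrm{negl}\le\min_{\mathcal F_\rho}\widehat{\mathcal L}+3\varepsilon\le\min_{\mathcal F_\rho}\mathcal L+4\varepsilon .\qquad∎$$

## G Lower Bound for the Merged Model

**Proof of Theorem 3.6.** Let $r=\lceil\log^2d\rceil$. Split $[d/2]$ into $r$ blocks of size at most $d/r$, and let $B(i)$ be the block of $i$. Take independent uniform signs $\xi_{i,s}$ for $i\in[d/2]$ and $s\in[r]$. Define a symmetric matrix $Y'$ by $Y'_{ij}=\xi_{i,B(j)}$ if $B(i)<B(j)$, and $Y'_{ij}=1$ if $B(i)=B(j)$. Put
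$$Y=Y'\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
The part of $Y'$ with $B(i)\le B(j)$ has at most $r$ distinct columns. The rest has at most $r$ distinct rows. So $Y$ has rank at most $2r$, and its row sums vanish.

Condition on the initialization and the unlabeled training sentences, which are independent of $\xi$. Call an ordered pair $(i,j)$ *fresh* if $i\ne j$ and no training sentence contains both words. At most $2n+d$ pairs are not fresh. For a fresh pair, the merged scores with indices $(i,j)$ and $(j,i)$ have zero gradient, so they keep their initial values.

Let $E$ be the entrywise exponential of the merged matrix. On a fresh pair, the output is
$$\sum_{q\in\{0,i,j\}}\frac{\sum_{k\in\{0,i,j\}}G_kE_{kq}}{\sum_{k\in\{0,i,j\}}E_{kq}} .$$
After clearing the positive denominators, its sign is that of a polynomial of degree at most $4$ in the $4d+2$ variables $G_k,E_{kk},E_{0k},E_{k0}$. By Warren's bound, these outputs have at most $\exp(O(d\log d))$ sign patterns. Extend each pattern $\chi$ by zero to the pairs that are not fresh.

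For fixed $\chi$, consider $d^{-2}\langle Y,\chi\rangle$. The diagonal blocks contribute at most $2/r$. The rest is a sum of at most $dr/2$ independent signs, each with coefficient at most $8/(rd)$ in absolute value. By Hoeffding's inequality, this sum exceeds $s$ with probability at most $\exp(-s^2rd/64)$.

Take $s=(\log d)^{-1/4}$ and a union bound over the patterns. With probability $1-o(1)$, every pattern has $d^{-2}\langle Y,\chi\rangle\le o(1)$. On this event, at all times, the test accuracy is at most
$$\frac12+\frac{2n+d}{2d^2}+\frac{\langle Y,\chi\rangle}{2d^2}\le\frac12+\frac n{d^2}+o(1).\qquad∎$$

## H Auxiliary Results

We use the following published results.

**Matrix Bernstein [Tro15].** Let $Y_i$ be independent centered $d\times d$ matrices with $\|Y_i\|\le b$. Let $v=\max\{\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\}$. Then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge s\Big)\le2d\exp\Big(\frac{-s^2}{2v+2bs/3}\Big),\qquad\mathbb E\Big\|\sum Y_i\Big\|\le\sqrt{2v\log2d}+\frac b3\log2d .$$
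Scalar and coordinatewise bounds are the special case of diagonal matrices.

**Matrix Chernoff [Tro15].** Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le b$. Let $\mu=\lambda_{\min}(\sum\mathbb EY_i)$. Then $\mathbb P(\lambda_{\min}(\sum Y_i)\le\mu/2)\le de^{-\mu/(8b)}$.

**Symmetrization and contraction [LT91].** For a 1-Lipschitz loss, $n$ independent examples and independent uniform signs $s_i$,
$$\mathbb E\sup_{f\in\mathcal F}|\widehat{\mathcal L}(f)-\mathcal L(f)|\le\frac4n\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_is_if(X^{(i)})\Big| .$$

**Warren's bound, in the form of [GJ95].** If $p\ge v$, then $p$ real polynomials of degree at most $k$ in $v$ variables realize at most $(8ekp/v)^v$ sign patterns in $\{-1,0,1\}^p$.
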